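# A Short Convergence Proof for the Directed Krasnosel'skiĭ-Mann Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article, we give a short, self-contained proof of Dong's theorem that, under his assumptions on the parameters, the directed Krasnosel'skiĭ-Mann iteration converges weakly for every non-expansive operator with a fixed point in a real Hilbert space. The idea is to replace one part of the usual energy by its positive part. The new energy still decreases, and it controls the distance to a fixed point by construction. When the relaxation coefficient is constant and the directed factors stay below an explicit bound, the same argument shows that these factors need not be monotone.

**Keywords** Non-expansive operator, Krasnosel'skiĭ-Mann iteration, Directed factors, Weak convergence

**2020 MSC classification:** 47H09, 47J25, 47J26.

## 1 Introduction

Many methods in optimization amount to finding a fixed point of a non-expansive operator. The classical scheme for this task is the Krasnosel'skiĭ-Mann (KM) iteration [6, 7].

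The directed, or heavy-ball, KM iteration [3] adds to each step a nonnegative multiple of the previous one. Its weak convergence was proved in [5] under conditions on the parameters alone, and in [2] for a larger family of schemes. Recently, Dong [4, Theorem 4.1] proved it under another set of conditions. In all three results the directed factors are nondecreasing.

The usual analysis, which goes back to Alvarez and Attouch [1], uses a decreasing energy that contains a negative term. Further work is therefore needed to bound the energy from below and to recover the iterates from it. In [4], this work consists of a discriminant test and a uniqueness argument for cluster points adapted to the energy. In [8], which treats a closely related inertial scheme, it consists of an argument by contradiction and a second summation.

The purpose of this article is to prove [4, Theorem 4.1], in full, without that work. One application of convexity gives the basic estimate. Taking a positive part then gives a decreasing energy that is a sum of two nonnegative terms, and Opial's classical argument finishes the proof. For a constant relaxation coefficient, this energy also handles non-monotone factors below an explicit bound (Theorem 4.2).

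## 2 Preliminaries

This section fixes notation and recalls the one standard fact that we need.

Let $\mathcal H$ be a real Hilbert space, and let $T:\mathcal H\to\mathcal H$ be non-expansive, that is, $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in\mathcal H$. Throughout, $T$ is assumed to have a fixed point. This assumption is implicit in [4], and translations show that it is needed. For real $t$, we write $t^+:=\max\{t,0\}$.

Given $x_{-1},x_0\in\mathcal H$, the directed KM iteration is

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k)+(1-\alpha_k)\delta_k(x_k-x_{k-1}),\qquad k\ge0, \tag{1}$$

where $0<\alpha_k<1$ and $\delta_k\ge0$. The number $\beta_k:=(1-\alpha_k)\delta_k$ is called the *directed factor*. In [4] one takes $x_{-1}=x_0$, but we will not need this.

The following lemma is due to Opial [9]. We include its proof for completeness.

**Lemma 2.1** *Assume that $\|T(x_k)-x_k\|\to0$ and that $\lim\|x_k-z\|$ exists for every fixed point $z$ of $T$. Then $\{x_k\}$ converges weakly to a fixed point of $T$.*

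*Proof* The sequence is bounded, so it suffices to show that its weak cluster points are fixed points and coincide. If $x_{k_j}\rightharpoonup p$, then for every $y\in\mathcal H$,

$$\|x_{k_j}-y\|^2-\|x_{k_j}-p\|^2=\|p-y\|^2+2\langle x_{k_j}-p,\,p-y\rangle\to\|p-y\|^2. \tag{2}$$

For $y=T(p)$ this limit is at most $0$, because $\|x_k-T(p)\|\le\|x_k-T(x_k)\|+\|x_k-p\|$. Hence $T(p)=p$. If $q$ is also a weak cluster point, it too is a fixed point, so $\|x_k-q\|^2-\|x_k-p\|^2$ converges. By (2), the limit equals both $\|p-q\|^2$ and $-\|p-q\|^2$. Thus $p=q$. □

## 3 Directed KM Iteration

In this section, we state the assumptions of [4] and put them in the form that the proof uses.

For some $\varepsilon>0$ and $\sigma\in[0.01,0.99]$, these assumptions are

$$\varepsilon\le\alpha_k\le1-\varepsilon, \tag{3}$$

$$0\le\delta_k\le\frac1{1-\alpha_k}\left(1-\varepsilon-\frac1{1+(1-\sigma)(1-\alpha_{k-1})/\alpha_{k-1}}\right), \tag{4}$$

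$$(1-\alpha_{k-1})\delta_{k-1}\le(1-\alpha_k)\delta_k, \tag{5}$$

$$\delta_k\le\frac{-1+\sqrt{1+4\left((\frac1\sigma-1)\frac1{\alpha_k}+1\right)\left((1-\sigma)\frac{1-\alpha_{k-1}}{\alpha_{k-1}}\frac1{1-\alpha_k}-\frac\varepsilon{1-\alpha_k}\right)}}{2(\frac1\sigma-1)\frac1{\alpha_k}+2}. \tag{6}$$

Set

$$c_k:=(1-\sigma)\frac{1-\alpha_k}{\alpha_k},\qquad m_k:=1+\frac{1+c_k}{\sigma}\,\delta_k.$$

Since $(\frac1\sigma-1)\frac1{\alpha_k}+1=\frac{1+c_k}\sigma$, the right-hand side of (6) is the larger root of

$$t+\frac{1+c_k}\sigma\,t^2=\frac{c_{k-1}-\varepsilon}{1-\alpha_k}.$$

The left-hand side of this equation increases for $t\ge0$, so $\delta_km_k\le(c_{k-1}-\varepsilon)/(1-\alpha_k)$. Therefore (3)-(6) imply

$$\varepsilon\le\alpha_k<1,\qquad k\ge0, \tag{7}$$

$$0\le\beta_{k-1}\le\beta_k\le1-\varepsilon,\qquad k\ge1, \tag{8}$$

$$\beta_km_k\le c_{k-1}-\varepsilon,\qquad k\ge1. \tag{9}$$

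Only (7)-(9) are used in the proof, and $\sigma$ may be any number in $(0,1)$.

## 4 Weak convergence

We now prove the convergence theorem. For a fixed point $z$ of $T$, write

$$d_k:=x_k-x_{k-1},\qquad u_k:=\|x_k-z\|^2-\|x_{k-1}-z\|^2.$$

Expanding the squares gives

$$2\langle x_k-z,d_{k+1}\rangle=u_{k+1}-\|d_{k+1}\|^2,\qquad 2\langle x_k-z,d_k\rangle=u_k+\|d_k\|^2. \tag{10}$$

**Lemma 4.1** *Let $\{x_k\}$ be generated by (1), and let $\sigma\in(0,1)$. Then, for all $k\ge0$,*

$$u_{k+1}+c_k\|d_{k+1}\|^2\le\beta_k\left(u_k+m_k\|d_k\|^2\right).$$

*Proof* Put $w:=1+c_k$ and $\theta:=\sigma(1-\alpha_k)\in(0,1)$. Since $w\alpha_k=1-\theta$, formula (1) expresses $d_{k+1}$ as the convex combination

$$d_{k+1}=(1-\theta)\,\frac{T(x_k)-x_k}{w}+\theta\,\frac{\delta_kd_k}{\sigma}.$$

The convex function

$$f(d):=2\langle x_k-z,d\rangle+w\|d\|^2=\frac{\|x_k+wd-z\|^2-\|x_k-z\|^2}{w}$$

is nonpositive at $(T(x_k)-x_k)/w$, because $\|T(x_k)-z\|\le\|x_k-z\|$. Hence $f(d_{k+1})\le\theta f(\delta_kd_k/\sigma)$. By (10) and $\theta\delta_k/\sigma=\beta_k$, this is the stated inequality. □

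**Theorem 4.1** *Let $T$ be non-expansive with a fixed point. Assume (3)-(6) or, more generally, (7)-(9) with some $\varepsilon>0$ and $\sigma\in(0,1)$. Then the sequence $\{x_k\}$ generated by (1) converges weakly to a fixed point of $T$.*

*Proof* Let $z$ be any fixed point. For $k\ge1$, set

$$v_k:=u_k+c_{k-1}\|d_k\|^2,\qquad a_k:=(1-\beta_k)\left(u_k+\varepsilon\|d_k\|^2\right).$$

Lemma 4.1 and (9) give

$$v_{k+1}\le\beta_ku_k+(c_{k-1}-\varepsilon)\|d_k\|^2\le v_k-a_k.$$

Also $\varepsilon\le c_{k-1}$ by (9), so $a_k\le(1-\beta_k)v_k\le v_k^+$. Thus $v_k^+-a_k$ is an upper bound for both $v_{k+1}$ and $0$, that is,

$$v_{k+1}^+\le v_k^+-a_k. \tag{11}$$

Define the energy

$$E_k:=(1-\beta_k)\|x_k-z\|^2+v_{k+1}^+.$$

Rearranging (11) and using (8), we obtain

$$E_k+\varepsilon(1-\beta_k)\|d_k\|^2\le(1-\beta_k)\|x_{k-1}-z\|^2+v_k^+\le E_{k-1}. \tag{12}$$

Since $1-\beta_k\ge\varepsilon$, it follows that $\{E_k\}$ converges, $\{x_k\}$ is bounded, and $d_k\to0$.

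Then $u_k\to0$ by (10), and $v_k\to0$ because $c_k\le1/\varepsilon$. So $(1-\beta_k)\|x_k-z\|^2$ converges. As $1-\beta_k$ has a positive limit by (8), $\lim\|x_k-z\|$ exists. Finally,

$$T(x_k)-x_k=(d_{k+1}-\beta_kd_k)/\alpha_k\to0$$

by (7), and Lemma 2.1 applies. □

**Remark 4.1** The parameter $\sigma$ and the weight $c_k$ come from [4], as does the idea of using the limit of the energy to identify the weak limit. Lemma 4.1 could also be obtained from [4, Lemma 4.1] and Young's inequality. Without the positive part, $E_k$ becomes

$$\|x_{k+1}-z\|^2-\beta_k\|x_k-z\|^2+c_k\|d_{k+1}\|^2,$$

which is an energy of the type used in [1, 4, 8]. Positive parts also occur in [1, 8], where they are applied to $u_k$ once $\sum\|d_k\|^2<\infty$ is known. The step that is new, to our knowledge, is (11), which puts the positive part inside the energy.

The positive part also allows the directed factors to oscillate.

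**Theorem 4.2** *Let $T$ be non-expansive with a fixed point, and let $\alpha,\delta\in(0,1)$ satisfy*

$$\alpha\delta(1+\delta)<(1-\delta)^2. \tag{13}$$

*If $\alpha_k\equiv\alpha$ and $\{\delta_k\}$ is any sequence in $[0,\delta]$, then the sequence $\{x_k\}$ generated by (1) converges weakly to a fixed point of $T$.*

*Proof* Take $\sigma=\delta$. Then $c_k\equiv c:=(1-\delta)(1-\alpha)/\alpha$, $m_k\le2+c$, and $\beta_k\le b:=(1-\alpha)\delta<1$. By (13),

$$\varepsilon:=c-b(2+c)=\frac{1-\alpha}\alpha\left((1-\delta)^2-\alpha\delta(1+\delta)\right)>0.$$

Define $v_k$, $a_k$ and $E_k$ as before, with $b$ in place of $\beta_k$. Again $a_k\le v_k^+$, and Lemma 4.1 gives

$$v_{k+1}\le\frac{\beta_k}b\left(bu_k+(c-\varepsilon)\|d_k\|^2\right)\le\frac{\beta_k}b\left(v_k^+-a_k\right)\le v_k^+-a_k.$$

Hence (11) holds, and so $E_k+\varepsilon(1-b)\|d_k\|^2\le E_{k-1}$. As before, $\{E_k\}$ converges, $\{x_k\}$ is bounded, $d_k\to0$ and $v_k\to0$. Therefore $\lim\|x_k-z\|$ exists and $T(x_k)-x_k\to0$, and Lemma 2.1 applies. □

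**Remark 4.2** For constant parameters $\alpha_k\equiv\alpha$ and $\delta_k\equiv\delta$, direct substitution gives

$$c_{k-1}-\beta_km_k=\frac{1-\alpha}\alpha\left((1-\delta)^2-\alpha\delta(1+\delta)-\frac{(\sigma-\delta)^2}\sigma\right).$$

So (3)-(6) force (13), whatever the value of $\sigma$. Inequality (13) is the known condition for constant parameters [2, Section 3.1], and Theorem 4.2 shows that the same bound serves for non-monotone $\{\delta_k\}$.

In particular, the value $\delta=0.4769$ listed for $\alpha=0.5$ in [4, Table 1] violates (13), so it is not admitted by (6). This does not affect the validity of [4, Theorem 4.1].

## 5 Conclusions

We have proved Dong's weak convergence theorem for the directed KM iteration from one convexity estimate, one truncation and Opial's argument. The proof needs no test of quadratic forms, no separate argument for boundedness and no theory of maximal monotone operators. For a constant relaxation coefficient and under (13), the same truncation removes the monotonicity assumption on the directed factors.
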